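# Sharp efficiency bounds for direct and indirect density tests under additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple hypothesis about a density $f$ on $\mathbb R^p$, observed through additive noise with density $\psi$, can be tested by a Bickel–Rosenblatt statistic with or without deconvolution. We determine how much deconvolution can gain. Suppose that the characteristic function $\Phi_\psi$ has no zeros and that $|\Phi_\psi(t)|\sim c|t|^{-\beta}$, and put $\kappa=\sqrt{1+4\beta/p}$. For bounded $\psi$, the spectral cut-off kernel and bandwidths with $h\to0$, $n^2h^p\to\infty$, the direct test with $\kappa n$ observations is asymptotically at least as powerful as the deconvolution test with $n$ observations, uniformly over all densities $f$. If each test uses its best bandwidth, the Pitman efficiencies along local high-frequency alternatives to a bounded continuous null density fill exactly the interval $[1/\kappa,\kappa]$. For univariate Laplace noise this is $[1/3,3]$. For a broad class of radial kernels the endpoints are given by functional covering numbers, and neither test dominates the other. Finally, for the cut-off kernel, a positive null density and radially decreasing $|\Phi_\psi|>0$ with arbitrary decay, the gain is bounded if and only if $1/|\Phi_\psi|$ satisfies a doubling condition.

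*AMS subject classification:* primary 62G10; secondary 62G07; 62G20

*Keywords:* Bickel–Rosenblatt test; Covering numbers; Deconvolution; Goodness of fit; Pitman efficiency

## 1. Introduction

The test of Bickel and Rosenblatt [2] rejects a hypothesized density when a kernel estimator is far, in $L_2$, from its expectation under the hypothesis. Its power depends on the bandwidth and on the kernel (cf. Ghosh and Huang [7]). A further choice arises when the data are contaminated. Suppose that we observe
$$X_i=Z_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all variables on the right are independent, the $Z_i$ have an unknown density $f$ on $\mathbb R^p$, and the $\varepsilon_i$ have a known density $\psi$ whose characteristic function has no zeros. The $X_i$ have density $g=f*\psi$, and the hypothesis $f=f_0$ is equivalent to $g=g_0:=f_0*\psi$. The *direct* test compares a kernel estimator of $g$ with $g_0$. The *indirect* test, introduced by Holzmann, Bissantz and Munk [9], compares a deconvolution estimator of $f$ with $f_0$.

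It is argued in [9] that the direct test is inefficient, because convolution can move a distant alternative very close to the hypothesis. This is supported there by an example with oscillating alternatives, and by simulations in which each test uses its most powerful bandwidth. Simulations favouring indirect tests in inverse regression are reported in [3].

Later theory has mostly concerned worst cases over smoothness classes. Butucea [4] showed that a deconvolution test attains the minimax separation rate over Sobolev balls, and Ingster, Sapatinas and Suslina [11] obtained sharp minimax asymptotics in Gaussian white noise. In Gaussian sequence models, Laurent, Loubes and Marteau [12] proved that tests which are rate optimal for the direct problem are also rate optimal for the indirect one; see Marteau and Mathé [13] for general regularization schemes. These results leave open how the two tests compare at a given alternative, and by what factor their sample sizes can differ.

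Here we find this factor, in the spirit of the efficiency bound of Hodges and Lehmann [8] for the Wilcoxon test. Section 2 treats bounded ordinary smooth error densities and the spectral cut-off kernel. A fixed multiple of the sample size then lets the direct test match the indirect one at all alternatives simultaneously. In Section 3 each test uses its best bandwidth. For radial kernels and errors with power law decay we determine the set of all Pitman efficiencies along high-frequency alternatives, that is, local alternatives for which the best bandwidth tends to zero. For the cut-off kernel the alternatives of [9] turn out to be the most favourable ones for the indirect test, and under Laplace noise they give an efficiency of exactly 3. Other alternatives give $1/3$. Section 4 deals with errors without power law decay and with data-driven bandwidths.

Our decomposition of the statistic follows [9], and asymptotic normality comes from a theorem of de Jong [5]. Uniform power approximations of the kind we use are known for quadratic tests in white noise, see Ermakov [6]. Functional covering numbers and their duality theorem are due to Artstein-Avidan and Slomka [1]. The efficiency bounds, their sharpness and their connection with covering numbers appear to be new. The proofs are collected in the appendix.

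## 2. A uniform bound on the gain from deconvolution

Write $\Phi_f(t)=\int e^{it\cdot x}f(x)\,dx$, let $\hat\Phi_n$ be the empirical characteristic function of the $X_i$, and let $\|\cdot\|$ be the $L_2$ norm. A *weight* is an even, bounded, integrable function $w\ge0$ with $\|w\|>0$. Put
$$Y_n(w)=\frac{n\int w\,|\hat\Phi_n-\Phi_{g_0}|^2-\int w}{\sigma(w)},\qquad \sigma^2(w)=2\iint w(s)w(t)|\Phi_{g_0}(s+t)|^2\,ds\,dt. \tag{1}$$
For kernels $K$, $L$ and a bandwidth $0<h\le1$ let
$$w_h^I(t)=\frac{|\Phi_K(ht)|^2}{|\Phi_\psi(t)|^2},\qquad w_h^D(t)=|\Phi_L(ht)|^2 .$$
By Parseval's formula, $Y_n(w^I_h)$ is the indirect statistic, standardized exactly as in [9, Theorem 1]. Likewise $Y_n(w_h^D)$ is the standardized direct statistic.

Let $F$ be the standard normal distribution function, fix $0<\alpha<1/2$, and put $z=F^{-1}(1-\alpha)$. The power functions of the two tests are
$$\pi^I_{n,h}(f)=P_f\big(Y_n(w^I_h)>z\big),\qquad \pi^D_{n,h}(f)=P_f\big(Y_n(w^D_h)>z\big).$$
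The *cut-off kernel* has Fourier transform $1\{|t|\le1\}$. For $p=1$ it is the sinc kernel used in the simulations of [9].

**Assumption A.** $\Phi_\psi$ has no zeros. For some $\beta>0$, the lower and upper limits $c_-$ and $c_+$ of $|t|^{2\beta}|\Phi_\psi(t)|^2$ as $|t|\to\infty$ are positive and finite.

This is the ordinary smoothness condition of [9]. For exact constants we use the following version, which holds for Laplace and Gamma errors and for the multivariate family in [9, Example 1].

**Assumption A\*.** Assumption A holds with $c_-=c_+$.

Throughout,
$$\kappa=\sqrt{1+4\beta/p}.$$

**Theorem 1.** *Suppose that Assumption A holds, that $\psi$ is bounded and that $K=L$ is the cut-off kernel. Let $h=h_n\to0$ with $n^2h^p\to\infty$, and put $n'=\lceil \kappa\, n\,c_+/c_-\rceil$. Then for every density $f_0$ both tests have asymptotic level $\alpha$, and*
$$\liminf_{n\to\infty}\ \inf_f\ \big[\pi^D_{n',h}(f)-\pi^I_{n,h}(f)\big]\ \ge\ 0, \tag{2}$$
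*where the infimum is over all probability densities $f$ on $\mathbb R^p$.*

The alternatives in (2) need not be smooth or close to $f_0$. Convolution does reduce the squared signal at frequency $1/h$ by a factor of order $h^{2\beta}$. But undoing the convolution inflates the standard deviation of the statistic by the reciprocal order, and only a constant remains.

No inequality in the opposite direction holds at a common bandwidth. For $f=f_0+\delta l$ with a fixed $l\in L_2$, the standardized shift is of order $n\delta^2h^{p/2}$ for the direct test and $n\delta^2h^{2\beta+p/2}$ for the indirect test. A fair two-sided comparison must therefore let each test choose its bandwidth.

## 3. Comparison at the best bandwidths

### 3.1. Sample sizes and alternatives

**Assumption B.** The density $f_0$ is bounded and continuous.

**Assumption C.** We have $|\Phi_K(t)|^2=\omega_K(|t|)$ and $|\Phi_L(t)|^2=\omega_L(|t|)$, with $\omega_K(0)=\omega_L(0)=1$. Each of $\omega_K,\omega_L$ is either continuous on $[0,\infty)$, or continuous on $[0,1]$ and zero on $(1,\infty)$. Moreover $\omega_K$ has bounded support, and $\omega_L(s)=O(s^{-p-\eta})$ as $s\to\infty$ for some $\eta>0$.

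Assumption B follows from the smoothness condition of [9]. For $p=1$ the radial form in Assumption C is automatic, and $L$ may for instance be the uniform, Epanechnikov or Gaussian kernel.

Fix a target power $\gamma$ with $1/(1+z^2)<\gamma<1$. For $\alpha=0.05$ any $\gamma\in[0.27,1)$ is allowed. The lower limit prevents a badly calibrated bandwidth from reaching the target through its size alone. Define
$$N_I(f)=\min\{n:\ \pi^I_{n,h}(f)\ge\gamma\ \text{ for some }0<h\le1\},$$
and define $N_D(f)$ in the same way. The efficiency of the indirect test relative to the direct test is $N_D(f)/N_I(f)$.

A sequence of densities $f_k\neq f_0$ is *local* if the $g_k=f_k*\psi$ are uniformly bounded and $\|g_k-g_0\|\to0$. Put
$$\Delta_k=\Phi_{g_k}-\Phi_{g_0},\qquad E_k(T)=\int_{|t|\le T}|\Delta_k(t)|^2\,dt,\qquad D_k=\sup_{T\ge1}T^{-p/2}E_k(T).$$
The quantity $T^{-p/2}E_k(T)$ measures the signal-to-noise ratio of the direct cut-off test at bandwidth $1/T$. A local sequence is *high-frequency* if
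$$E_k(T)=o(D_k)\qquad\text{for every fixed }T. \tag{3}$$
Thus no fixed bandwidth is competitive. The proofs show that, in the setting of this section, the bandwidths attaining $N_I$ and $N_D$ then satisfy $h\to0$ and $n^2h^p\to\infty$. Both tests therefore have asymptotic level $\alpha$. Without (3) the best bandwidth may stay bounded away from zero, where the normal critical value is not valid, and we make no claim about $N_D/N_I$.

Let $\mathcal E\subset[0,\infty]$ be the set of all limit points of $N_D(f_k)/N_I(f_k)$ along high-frequency sequences.

Our examples will be very regular. Fix a closed ball on which $f_0>0$. We call a sequence *smooth* if the functions $f_k-f_0$ are infinitely differentiable, are supported in this ball, and tend to zero uniformly together with each of their derivatives.

### 3.2. The range of efficiencies

On the logarithmic frequency scale a change of bandwidth is a translation. Define the *profiles*
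$$P_I(x)=a_I\,e^{(p/2+2\beta)x}\omega_K(e^x),\qquad P_D(x)=a_D\,e^{px/2}\omega_L(e^x),\qquad x\in\mathbb R,$$
where $a_I,a_D>0$ are chosen so that $\|P_I\|=\|P_D\|=1$. For a measure $\nu\ge0$ on $\mathbb R$ let
$$[\nu]_I=\sup_{y\in\mathbb R}\int P_I(x-y)\,\nu(dx),\qquad [\nu]_D=\sup_{y\in\mathbb R}\int P_D(x-y)\,\nu(dx).$$

**Proposition 1.** *Suppose that Assumptions A\*, B and C hold.*

*(a) For a high-frequency sequence, let $\nu_k$ be the image of the measure $|t|^{-p/2}|\Delta_k(t)|^2 1\{|t|\ge1\}\,dt$ under $t\mapsto\log|t|$. Then*
$$\frac{N_D(f_k)}{N_I(f_k)}=\frac{[\nu_k]_I}{[\nu_k]_D}+o(1).$$

*(b) If $\nu\ne0$ has a bounded density with compact support, there is a smooth high-frequency sequence along which $N_D/N_I\to[\nu]_I/[\nu]_D$.*

Following [1], the *covering number* of a function $P\ge0$ by a function $P'\geq0$ is
$$\mathcal N(P,P')=\inf\Big\{\mu(\mathbb R):\ \mu\ge0,\ \int P'(x-y)\,\mu(dy)\ge P(x)\ \text{ for all }x\Big\}.$$

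**Theorem 2.** *Under Assumptions A\*, B and C,*
$$\mathcal E=\Big[\frac1{\mathcal N(P_D,P_I)},\ \mathcal N(P_I,P_D)\Big].$$
*Both covering numbers are finite and strictly larger than one. Every point of $\mathcal E$ is the limiting efficiency along some smooth high-frequency sequence.*

The interval does not depend on $f_0$, $\alpha$ or $\gamma$. For every pair of kernels in Assumption C, each test is strictly better than the other at some alternatives, and by a bounded factor only.

### 3.3. Explicit values

**Corollary 1.** *Suppose that Assumptions A\* and B hold, and that $\omega_K(s)=\omega_L(s)=(1-s^2)^q\,1\{s\le1\}$ for an integer $q\ge0$. Put*
$$a=\frac p4,\qquad b=\frac p4+\beta,\qquad \Lambda=\prod_{i=0}^{2q}\Big(\frac{2b+i}{2a+i}\Big)^{1/2}.$$
*Then*
$$\mathcal E=\Big[\Lambda\prod_{i=0}^q\frac{a+i}{b+i},\ \ \Lambda\,\frac{b^b(a+q)^{a+q}}{a^a(b+q)^{b+q}}\Big]. \tag{4}$$
*In particular, $\mathcal E=[1/\kappa,\kappa]$ for the cut-off kernel. For this kernel and $0<c<\kappa$, inequality (2) with $n'=\lceil cn\rceil$ fails for some bandwidth sequence with $h\to0$ and $n^2h^p\to\infty$.*

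**Table 1.** The interval $\mathcal E$ for $p=1$ and $K=L$, from (4), rounded to two decimals.

| Error | $\beta$ | Sinc kernel | $\Phi_K(t)=(1-t^2)_+^3$ |
|---|---|---|---|
| Exponential | 1 | [0.45, 2.24] | [0.56, 1.65] |
| Laplace | 2 | [0.33, 3.00] | [0.46, 1.98] |
| Sum of two Laplace variables | 4 | [0.24, 4.12] | [0.36, 2.47] |

**Example 1.** Example 2 of [9] takes Laplace errors, the Cauchy density $f_0$ and alternatives such as
$$f_k(x)=f_0(x)+2\delta_k\cos(T_kx)\Big(\frac{\sin x}{x}\Big)^2,\qquad T_k\to\infty,\quad \delta_k\to0 .$$
Here $\Delta_k$ vanishes unless $\big||t|-T_k\big|\le2$. So (3) holds, and $\nu_k$ is concentrated on an interval whose length tends to zero. By Proposition 1 the efficiency tends to $\max P_I/\max P_D$, which equals 3 for the sinc kernel. It does not grow with $T_k$, however small $\|g_k-g_0\|/\|f_k-f_0\|$ becomes.

**Example 2.** Take the cut-off kernel and let $\nu$ be Lebesgue measure on $[\log\theta,0]$, where $0<\theta<1$. This corresponds to $|\Delta_k(t)|^2\propto|t|^{-p/2}$ on the band $\theta T_k\le|t|\le T_k$. Proposition 1(b) yields alternatives with efficiency
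$$\frac1\kappa\cdot\frac{1-\theta^{p/2+2\beta}}{1-\theta^{p/2}} .$$
This tends to $\kappa$ as $\theta\to1$ and to $1/\kappa$ as $\theta\to0$. For univariate Laplace errors it is about $1.09$ when the band covers one octave, and about $0.67$ when it covers two.

**Remark 1.** A direct test can recover almost all of the gain by using a kernel adapted to $\beta$. Take $\omega_L(s)=(1+Ms^{2\beta})\omega_K(s)$. Then $P_D=(P_I+\epsilon P_0)/\|P_I+\epsilon P_0\|$, where $P_0$ is the direct profile of $K$ and $\epsilon$ is proportional to $1/M$. The denominator lies in $[1,1+\epsilon]$. Hence $\mathcal N(P_I,P_D)\le1+\epsilon$ and $\mathcal N(P_D,P_I)\le1+\epsilon\,\mathcal N(P_0,P_I)$, and $\mathcal E$ shrinks to $\{1\}$ as $M\to\infty$.

## 4. Extensions

### 4.1. Errors without power law decay

For the cut-off kernel, Assumption A\* can be replaced by monotonicity.

**Assumption D.** $|\Phi_\psi(t)|^{-2}=m(|t|)$ for a finite non-decreasing function $m$.

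Define
$$Q(T)=\int_0^Tm(s)^2\,d(s^p),\qquad G(T)=\frac{m(T)\,T^{p/2}}{\sqrt{Q(T)}},\qquad \bar G(T)=T^{-p/2}\int_0^TG(s)\,d(s^{p/2}),$$
and let $G^*$ and $\bar G^*$ be the upper limits of $G(T)$ and $\bar G(T)$ as $T\to\infty$.

**Theorem 3.** *Suppose that Assumptions B and D hold and that $K=L$ is the cut-off kernel.*

*(a) If $\sup_T m(2T)/m(T)<\infty$, then $1\le\bar G^*\le G^*<\infty$ and $\mathcal E=[1/\bar G^*,\,G^*]$.*

*(b) If $\sup_T m(2T)/m(T)=\infty$ and $f_0$ is positive everywhere, then $\infty\in\mathcal E$.*

In (a) the largest loss is governed by an average of the function $G$ that gives the largest gain. Under Assumption A\* we have $G(T)\to\kappa$, which explains the symmetry of the interval $[1/\kappa,\kappa]$. Part (b) applies to normal and Cauchy errors. An unbounded advantage of indirect testing therefore does occur, outside the ordinary smooth setting of [9].

### 4.2. Data-driven bandwidths

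The bandwidths in $N_I$ and $N_D$ depend on the alternative. The same efficiencies arise for tests that maximize over a grid of bandwidths, a device used for example by Horowitz and Spokoiny [10]. For $n\ge2$ let
$$\mathcal H_n=\{e^{-i/\sqrt{\log n}}:\ i=0,1,\dots\}\cap[n^{-2/p},1],\qquad z_n=\log n+(|\mathcal H_n|/\alpha)^{1/2},$$
and reject if $\max_{h\in\mathcal H_n}Y_n(w_h)>z_n$. This threshold is conservative, and we do not claim that it is optimal. Let $\tilde N_I(f)$ and $\tilde N_D(f)$ be the smallest sample sizes at which the indirect and direct versions have power at least $\gamma$.

**Theorem 4.** *Under Assumptions A\*, B and C, both tests have level at most $\alpha$ for every $n\ge2$. Along every high-frequency sequence,*
$$\frac{\tilde N_D(f_k)}{\tilde N_I(f_k)}=\frac{N_D(f_k)}{N_I(f_k)}+o(1).$$

## Appendix

The letters $c,C$ denote positive constants which may change from line to line. The density $g_0$ is bounded in all the results above. Put $\sigma_0=\sqrt2\|\Phi_{g_0}\|$, $\Delta=\Phi_g-\Phi_{g_0}$ and $\bar w=w/\|w\|$, and note that $Y_n(\bar w)=Y_n(w)$.

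Let $\sigma_g$ be defined as $\sigma$ in (1), with $g$ in place of $g_0$. Since $\sigma_g^2(w)=2\int(w*w)|\Phi_g|^2$ and $0\le \bar w*\bar w\le1$,
$$\sigma_g(\bar w)\le\sqrt2\|\Phi_g\|,\qquad |\sigma_g(\bar w)-\sigma(\bar w)|\le\sqrt2\|\Delta\|. \tag{5}$$

**Lemma A.1.** *Let $g,g_0\le M$ and $\|w\|=1$. Put $\lambda=n\int w|\Delta|^2$ and $\delta=\min(1,\|w\|_\infty)$. If the $X_i$ have density $g$, then*
$$\sigma(w)Y_n(w)=\lambda-b_w+V+R,$$
*where $b_w$ is a constant, $V$ and $R$ are centred, and*
$$0\le b_w\le C\delta,\qquad EV^2\le\sigma_g^2(w)\le C,\qquad ER^2\le C\delta\lambda .$$
*Consequently $P(Y_n(w)\le z)\le C/\lambda$. The constants depend only on $M$, $p$ and $z$.*

**Proof.** Put
$$\Gamma(x)=\int w(t)e^{it\cdot x}dt,\qquad v(x)=E\Gamma(x-X_1),\qquad b_w=Ev(X_1)=\int w|\Phi_g|^2,$$
and let $\xi_x(t)=e^{it\cdot x}-\Phi_g(t)$. The kernel
$$H(x,y)=\int w\,\xi_x\overline{\xi_y}=\Gamma(x-y)-v(x)-v(y)+b_w$$
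is real, symmetric and degenerate. Write $H_{ij}=H(X_i,X_j)$. Expanding the square in (1) gives the stated identity with
$$V=U-\frac2n\sum_{i}\big(v(X_i)-b_w\big),\qquad U=\frac2n\sum_{i<j}H_{ij},\qquad R=2\sum_i\int w\,\xi_{X_i}\overline{\Delta}.$$
By orthogonality,
$$\sigma_g^2(w)=2E\Gamma(X_1-X_2)^2=2EH_{12}^2+4\operatorname{Var}v(X_1)+2b_w^2. \tag{6}$$
Hence $EV^2=2(1-1/n)EH_{12}^2+(4/n)\operatorname{Var}v(X_1)\le\sigma_g^2(w)$. The bounds on $\sigma_g(w)$ and $b_w$ follow from (5), $|\Phi_g|\le1$ and $\|\Phi_g\|^2\le(2\pi)^pM$.

For $u\in L_1\cap L_2$, Parseval's formula gives
$$E\Big|\int u(t)e^{it\cdot X_1}dt\Big|^2\le(2\pi)^pM\|u\|^2. \tag{7}$$
Taking $u=w\overline\Delta$ yields $ER^2\le C\|w\|_\infty\lambda$. By the Cauchy–Schwarz inequality we also have
$$ER^2\le4n\iint w(s)w(t)\overline{\Delta(s)}\Delta(t)\Phi_g(s-t)\,ds\,dt\le4\lambda\,\sigma_g(w).$$
The last assertion follows from Chebyshev's inequality. □

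**Lemma A.2.** *Let $g_k$ be uniformly bounded densities with $\|g_k-g_0\|\to0$. Let $n_k\ge1$, and let $w_k$ be weights with $\|w_k\|=1$ and $\liminf\sigma(w_k)>0$. Put $\lambda_k=n_k\int w_k|\Delta_k|^2$, and let $\pi_k$ be the probability under $g_k$ that $Y_{n_k}(w_k)>z$, for a fixed $z>0$.*

*(a) If $\lambda_k\to0$, then $\limsup\pi_k\le1/(1+z^2)$.*

*(b) If $\|w_k\|_\infty\to0$ and $\int w_k=o(n_k)$, then $\pi_k=F(\lambda_k/\sigma(w_k)-z)+o(1)$.*

**Proof.** By (5), $\sigma_{g_k}(w_k)/\sigma(w_k)\to1$. In (a) we have $R\to0$ in probability and $b_w\ge0$, so the claim is Cantelli's inequality applied to $V$.

For (b), by passing to subsequences and using the last assertion of Lemma A.1, we may assume that $\lambda_k$ is bounded. We drop the index $k$. Since $1\le\|w\|_\infty\int w$, we have $n\to\infty$. The quantities $b_w$ and $ER^2$ tend to zero, and so does $\operatorname{Var}v(X_1)$ by (7). Thus $\sigma(w)Y_n(w)=\lambda+U+o_P(1)$, and (6) gives $\operatorname{Var}U=\sigma^2(w)+o(1)$.

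By de Jong [5, Proposition 3.2], a degenerate statistic $U$ of this form, with variance bounded away from zero and infinity, is asymptotically normal provided that
$$n^{-2}EH_{12}^4\to0,\qquad n^{-1}EH_{12}^2H_{13}^2\to0,\qquad EH_{12}H_{23}H_{34}H_{41}\to0 .$$
The first condition holds because $|H|\le4\int w=o(n)$ and $EH_{12}^2\le C$. The second holds because $\sup_xEH(x,X_1)^2\le C$ by (7).

The third expectation is the trace of the fourth power of the operator with kernel $H$ on $L_2(g)$. This operator annihilates constants. For centred $\phi$ its quadratic form is
$$\int w|\Phi_{\phi g}|^2\le C\|w\|_\infty\int\phi^2g .$$
So the trace is at most $C\|w\|_\infty^2EH_{12}^2$, which tends to zero. □

For a family of weights $(w_h)_{0<h\le1}$, define $W_h$ by $\bar w_h(t)=h^{p/2}W_h(ht)$, so that $\|W_h\|=1$. We call the family *regular* if $\{W_h\}$ is relatively compact in $L_2$ and $W_h(t)\le C(1+|t|)^{-p-\eta}$ for some $\eta>0$. In that case
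$$\|\bar w_h\|_\infty\le Ch^{p/2},\qquad \int\bar w_h\le Ch^{-p/2},\qquad \bar w_h(t)\le C|t|^{-p/2}. \tag{8}$$
For any $\Delta\in L_2$, define $E(T)$ and $D$ as in Section 3.1, and put
$$j(h)=\int\bar w_h|\Delta|^2,\qquad J=\sup_{0<h\le1}j(h).$$
A subscript $k$ refers to $\Delta_k$, and a superscript $I$ or $D$ to the family of weights.

**Lemma A.3.** *Let $(w_h)$ be regular, and let $N$ be the associated sample size as in Section 3.1.*

*(a) $\inf_h\sigma(\bar w_h)>0$, and $\sigma(\bar w_h)\to\sigma_0$ as $h\to0$.*

*(b) $J\le CD$. If (3) holds, then $\sup_{h\ge h_0}j_k(h)=o(D_k)$ for every $h_0>0$.*

*(c) Along a high-frequency sequence with $\liminf J_k/D_k>0$,*
$$N(f_k)\,J_k\to\lambda^*:=\sigma_0\big(z+F^{-1}(\gamma)\big).$$

**Proof.** (a) We have
$$\sigma^2(\bar w_h)=2\int(W_h*W_h)(ht)\,|\Phi_{g_0}(t)|^2dt,\qquad 0\le W_h*W_h\le1 .$$
Translations are equicontinuous on compact subsets of $L_2$, so $(W_h*W_h)(s)\to1$ as $s\to0$, uniformly in $h$. Restricting the integral to a small ball proves the first claim. Dominated convergence proves the second.

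(b) Put $d(T)=T^{-p/2}E(T)$. Since $W_h(t)\le C\sum_{i\ge0}2^{-ip}1\{|t|\le2^i\}$,
$$j(h)\le C\sum_{i\ge0}2^{-ip/2}d(2^i/h). \tag{9}$$
Now use $d(T)\le\min(D,E(T))$ for $T\ge1$, and dominated convergence.

(c) Note that $\lambda^*>0$, because $\gamma>1/(1+z^2)\ge\alpha$. Also $J_k\to0$ by (8). Consider any $n_k,h_k$ such that $n_kJ_k$ is bounded and $n_kj_k(h_k)\to\lambda$.

If $\lambda=0$, the power is eventually below $\gamma$ by Lemma A.2(a). If $\lambda>0$, then $j_k(h_k)\ge cD_k$ for large $k$, so $h_k\to0$ by (b). Moreover $j_k(h_k)\le Ch_k^{p/2}\|\Delta_k\|^2$ forces $n_kh_k^{p/2}\to\infty$. By (8) and Lemma A.2(b), the power then tends to $F(\lambda/\sigma_0-z)$.

Passing to subsequences, we see that $N(f_k)J_k\le(1-\epsilon)\lambda^*$ cannot hold infinitely often. On the other hand, $n_k=\lceil(1+\epsilon)\lambda^*/J_k\rceil$ and bandwidths with $j_k(h_k)\sim J_k$ give a limiting power above $\gamma$. □

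**Proof of Theorem 1.** All densities $g=f*\psi$ are bounded by $\|\psi\|_\infty$. By Assumption A, uniformly in $t$,
$$w^I_h\le(1+o(1))\,c_-^{-1}h^{-2\beta}w_h^D. \tag{10}$$
For $0<\epsilon<1$ put $w^\epsilon_h(t)=|ht|^{2\beta}1\{\epsilon\le|ht|\le1\}$. For small $h$ we have $w_h^I\ge(1-\epsilon)c_+^{-1}h^{-2\beta}w_h^\epsilon$. The families $(w_h^\epsilon)$ and $(w_h^D)$ are regular, so Lemma A.3(a) gives
$$\sigma(w_h^\epsilon)/\sigma(w_h^D)\to\kappa^{-1}(1-\epsilon^{p+4\beta})^{1/2}.$$
As $\sigma$ is monotone in the weight,
$$\sigma(w_h^I)\ge(1-o(1))\,(c_+\kappa)^{-1}h^{-2\beta}\sigma(w_h^D). \tag{11}$$
By (5), (10) and (11), both $\|w_h^I\|$ and $\sigma(w_h^I)$ are of exact order $h^{-2\beta-p/2}$. Hence $\bar w_h^I$, like $\bar w_h^D$, satisfies the conditions of Lemma A.2(b). In particular both tests have asymptotic level $\alpha$.

It suffices to prove (2) along subsequences of alternatives $f_n$ for which $\|\Delta_n\|$ converges.

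Suppose that the limit is zero. By Lemma A.2(b) the two powers are $F(\mu^I-z)+o(1)$ and $F(\mu^D-z)+o(1)$, where
$$\mu^I=\frac{n\int w_h^I|\Delta_n|^2}{\sigma(w_h^I)},\qquad \mu^D=\frac{n'\int w_h^D|\Delta_n|^2}{\sigma(w^D_h)} .$$
By (10) and (11), $\mu^I\le(1+o(1))\mu^D$. The claim follows, since $F((1+\epsilon)\mu-z)-F(\mu-z)\to0$ as $\epsilon\to0$, uniformly in $\mu\ge0$.

Suppose that the limit is positive. We have $|\Delta_n|\le2|\Phi_\psi|$, and $\Phi_\psi\in L_2$ because $\psi$ is bounded. Therefore
$$n'\int\bar w^D_h|\Delta_n|^2\ge c\,nh^{p/2}\big(\|\Delta_n\|^2-o(1)\big)\to\infty ,$$
and the power of the direct test tends to one by Lemma A.1. □

We next construct alternatives. Under Assumption C the direct family is regular. Since $\omega_L\ge1/2$ near zero, it also satisfies $J^D\ge cD$. In the next two lemmas we suppose that Assumptions B and C hold and that the indirect family is regular. The ratio
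$$r(\Delta)=J^I/J^D$$
is then bounded, and it is unchanged when $\Delta$ is multiplied by a non-zero constant.

**Lemma A.4.** *Let $T_k\to\infty$ and $c_k>0$. Suppose that the functions $\rho_k(t)=c_k|\Phi_\psi(T_kt)|$ satisfy $\rho_k(t)\le C(1+|t|^{-2M})$ for an integer $M\ge1$, and converge a.e. to a function $\rho$ that is bounded away from zero on bounded sets. Let $u_k\ge0$ be even, uniformly bounded and supported in a fixed compact subset of $\mathbb R^p\setminus\{0\}$, and suppose that $u_k\to u$ a.e., where $\|u\|>0$. Then there is a smooth high-frequency sequence with*
$$r(\Delta_k)-r\big(u_k(\cdot/T_k)\big)\to0 .$$

**Proof.** Write $\|v\|_*^2=\int|t|^{-p/2}|v(t)|^2dt$. For real $\chi\in C_c^\infty$ put $\phi=(-\nabla^2)^M\chi$. Then $\int\phi=0$ and $\Phi_\phi=|t|^{2M}\Phi_\chi$. By dominated convergence,
$$\lim_k\big\||\Phi_\phi|\rho_k-u_k\big\|_*\le C\big\|(1+|t|^{2M})(\Phi_\chi-\zeta)\big\|_*,\qquad \zeta=\frac{u}{|t|^{2M}\rho}.$$
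The right side can be made arbitrarily small. Indeed, $\zeta$ is even, bounded and compactly supported, so it can be approximated in this norm by a real even function in $C_c^\infty$. The inverse Fourier transform of that function is a limit of real $C_c^\infty$ functions in the Schwartz topology.

Let $x_0$ be the centre of the ball fixed in Section 3.1. For fixed $\phi$ and large $k$, the functions
$$f_k(x)=f_0(x)+e^{-T_k}\phi\big(T_k(x-x_0)\big)$$
are densities and form a smooth sequence. They satisfy $|\Delta_k(T_kt)|=\epsilon_k|\Phi_\phi(t)|\rho_k(t)$ with $\epsilon_k=e^{-T_k}T_k^{-p}/c_k$. Letting $\phi$ vary sufficiently slowly with $k$, we obtain a smooth sequence with
$$\big\||\Delta_k|-\epsilon_ku_k(\cdot/T_k)\big\|_*^2=o\big(\epsilon_k^2T_k^{p/2}\big).$$
By (8), the square roots of $J^I$, $J^D$, $D$ and, for fixed $T$, $E(T)$ are seminorms bounded by multiples of $\|\cdot\|_*$. For the function $\epsilon_ku_k(\cdot/T_k)$, the quantities $D$ and $J^D$ are of exact order $\epsilon_k^2T_k^{p/2}$, while $E(T)$ is eventually zero. This proves (3) and the claim. □

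**Lemma A.5.** *The set of limit points of $r(\Delta_k)$ along smooth high-frequency sequences is closed and convex.*

**Proof.** Closedness follows by a diagonal argument.

For convexity, let $(f_k)$ and $(f_k')$ be two such sequences with limits $e<e'$. Choose $T_k\ge1$ with $T_k^{-p/2}E_k(T_k)\ge D_k/4$. After passing to a subsequence of $(f'_k)$ we may assume that $E_k'(T_k)=o(D_k')$. After shrinking one of the perturbations $f_k-f_0$ and $f_k'-f_0$ for each $k$, we may also assume that $D_k=D_k'$.

For the mixture $(1-\theta)f_k+\theta f_k'$, $0\le\theta\le1$, the triangle inequality gives
$$D^{1/2}\ge D_k^{1/2}\max\Big(\frac{1-\theta}2-o(1),\ 2\theta-1\Big)\ge\Big(\frac15-o(1)\Big)D_k^{1/2}.$$
It also gives $E(T)=o(D_k)$ for fixed $T$, uniformly in $\theta$. So every choice of $\theta_k$ yields a smooth high-frequency sequence. Since $r$ is continuous in $\theta$, any value in $(e,e')$ is attained for all large $k$. □

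**Proof of Proposition 1.** For the indirect family, $W_h$ is the normalization of $\omega_K(|t|)h^{2\beta}|\Phi_\psi(t/h)|^{-2}$. These functions are uniformly bounded, have a common bounded support and are continuous in $h$. As $h\to0$ they converge pointwise to $c_+^{-1}|t|^{2\beta}\omega_K(|t|)$. Thus $h\mapsto W_h$ extends to a continuous map from $[0,1]$ to $L_2$, and the family is regular.

Both profiles are bounded by $Ce^{-p|x|/2}$ and are bounded away from zero on some interval. Each can therefore be covered by equally spaced translates of the other with summable coefficients, so both covering numbers are finite. By Tonelli's theorem, for every $\nu$,
$$[\nu]_I\le\mathcal N(P_I,P_D)[\nu]_D,\qquad [\nu]_D\le\mathcal N(P_D,P_I)[\nu]_I. \tag{12}$$

Consider either family, with profile $P$ and limit $W_0=\lim_{h\to0}W_h$. Let $s_p$ be the surface area of the unit sphere, with $s_1=2$. Then $W_0(t)=s_p^{-1/2}|t|^{-p/2}P(\log|t|)$. For all $h>0$ put
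$$\tilde j_k(h)=\int_{|t|\ge1}h^{p/2}W_0(ht)|\Delta_k(t)|^2dt=s_p^{-1/2}\int P(x+\log h)\,\nu_k(dx).$$
We claim that (3) implies
$$\sup_{h\le1}|j_k(h)-\tilde j_k(h)|+\sup_{h>1}\tilde j_k(h)=o(D_k). \tag{13}$$

The bound (9), applied to $\Delta_k1\{|t|\ge1\}$, holds for $\tilde j_k$ and all $h>0$, with $d(T)=0$ for $T<1$. Hence $j_k$ and $\tilde j_k$ are uniformly $O(D_k)$, and uniformly $o(D_k)$ for $h\ge h_0$. For $h<h_0$, the frequencies $|t|\le T$ contribute at most $CE_k(T)=o(D_k)$ to either integral. For $h<h_0$ and $|t|>T$, Assumption A\* gives
$$|W_h(ht)-W_0(ht)|\le\epsilon\,W_0(ht),$$
where $\epsilon$ is arbitrarily small if $h_0$ is small and $T$ is large. This proves (13).

It follows that $s_p^{1/2}J_k^I=[\nu_k]_I+o(D_k)$, and likewise for the direct test. Since $J_k^D\ge cD_k$, the inequalities (12) show that $J_k^I$ and $J_k^D$ are both of exact order $D_k$. Hence
$$r(\Delta_k)=[\nu_k]_I/[\nu_k]_D+o(1), \tag{14}$$
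and Lemma A.3(c) gives (a).

For (b), let $\nu'$ be the density of $\nu$. Apply Lemma A.4 with any $T_k\to\infty$, with $c_k=T_k^\beta$, and with $u_k=u$, where $u(t)^2=|t|^{-p/2}\nu'(\log|t|)$. The proof of (14) used only (3), so (14) also holds for the functions $u(\cdot/T_k)$. For large $k$ the associated measures are multiples of translates of $\nu$. This proves (b). □

**Proof of Theorem 2.** By Proposition 1(a) and (12), $\mathcal E$ is contained in the stated interval.

For the converse we use [1, Theorem 1.4]. It states that if $P,P'\ge0$ are measurable, $P'$ is the pointwise limit of a non-increasing sequence of continuous functions vanishing at infinity, and $\mathcal N(P,P')<\infty$, then
$$\mathcal N(P,P')=\sup\Big\{\int P\,d\nu:\ \nu\ge0,\ \int P'(x-y)\,\nu(dx)\le1\ \text{ for all }y\Big\}.$$
Our profiles are bounded, upper semicontinuous and vanish at infinity, so the theorem applies to them in either order.

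Given a feasible $\nu$, restrict it to a large compact interval and then convolve it with the uniform law on $[-\epsilon,0]$. Both operations preserve feasibility. By monotone convergence and the left-continuity of $P$, they change $\int P\,d\nu$ arbitrarily little. Hence, over measures with bounded and compactly supported densities,
$$\sup_\nu\frac{[\nu]_I}{[\nu]_D}=\mathcal N(P_I,P_D),\qquad \sup_\nu\frac{[\nu]_D}{[\nu]_I}=\mathcal N(P_D,P_I).$$
Proposition 1(b) and Lemma A.5 now show that the whole closed interval is attained by smooth sequences.

Finally, the function $y\mapsto\int P_I(x)P_D(x-y)\,dx$ is continuous and vanishes at infinity, so it has a maximum $\theta$. The profiles decay at different exponential rates as $x\to-\infty$, so they are not translates of each other. The Cauchy–Schwarz inequality therefore gives $\theta<1$. Taking $\nu(dx)=P_I(x)dx$ and $\nu(dx)=P_D(x)dx$ in (12) shows that both covering numbers are at least $1/\theta$. □

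**Proof of Corollary 1.** For $s>0$ let $B_s(x)=e^{2sx}(1-e^{2x})^q1\{x\le0\}$. Then $P_D=B_a/\|B_a\|$ and $P_I=B_b/\|B_b\|$. With the convention $0^0=1$,
$$\int B_s=\frac{q!}{2\prod_{i=0}^q(s+i)},\qquad \max B_s=\frac{s^sq^q}{(s+q)^{s+q}},\qquad \frac{\|B_a\|}{\|B_b\|}=\Lambda .$$
So (4) amounts to
$$\mathcal N(P_I,P_D)=\frac{\max P_I}{\max P_D},\qquad \mathcal N(P_D,P_I)=\frac{\int P_D}{\int P_I}.$$
In both cases "$\ge$" follows from the definition, by taking maxima or by integrating. It remains to exhibit coverings.

For the first identity a single translate suffices. If $q=0$, this is the inequality $B_b\le B_a$. If $q\ge1$, write $B_s(x)=\exp(2sx-\Psi(x))$ for $x<0$, where $\Psi(x)=q\sum_{i\ge1}e^{2ix}/i$. The maximizers $x_s$ satisfy $x_a<x_b<0$. For $y<-x_b$ and $s\in\{a,b\}$, Taylor's formula gives
$$\log\frac{B_s(x_s+y)}{B_s(x_s)}=-y^2\int_0^1(1-\tau)\Psi''(x_s+\tau y)\,d\tau .$$
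Since $\Psi''$ is increasing, $B_b(x_b+y)/B_b(x_b)\le B_a(x_a+y)/B_a(x_a)$. For $y\ge-x_b$ the left side of this inequality is zero, so it holds for all $y$.

For the second identity, the probability density $B_s/\int B_s$ has the Laplace transform
$$\frac{\int e^{2\tau x}B_s(x)\,dx}{\int B_s}=\prod_{i=0}^q\frac{s+i}{s+i+\tau},\qquad\tau\ge0 .$$
The quotient of the transforms for $s=a$ and $s=b$ is
$$\prod_{i=0}^q\Big(\frac{a+i}{b+i}+\frac{b-a}{b+i}\cdot\frac{a+i}{a+i+\tau}\Big).$$
Each factor is the transform of a mixture of the point mass at zero and a reflected exponential law. Hence $B_a/\int B_a=\mu*B_b/\int B_b$ for a probability measure $\mu$. The equality holds everywhere because both sides are left-continuous. This proves (4).

For the last assertion, take a high-frequency sequence with $J^I_k/J_k^D\to\kappa$. Let $n_k=\lceil1/J_k^I\rceil$, which we may assume to be strictly increasing, and choose $h_k$ with $j^I_k(h_k)\sim J_k^I$. As in the proof of Lemma A.3(c), $h_k\to0$, $n_k^2h_k^p\to\infty$, and the indirect power tends to $F(1/\sigma_0-z)$. By Lemma A.2(b), the direct power with $\lceil cn_k\rceil$ observations has upper limit at most $F(c/(\kappa\sigma_0)-z)$, which is smaller. For the remaining sample sizes put $h=n^{-1/p}$. □

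**Proof of Theorem 3.** Since $m$ is non-decreasing, $G\ge1$. Direct computation gives
$$d\log Q=G^2\,d\log(T^p),\qquad \frac{d\sqrt Q}{m}=G\,d(T^{p/2}). \tag{15}$$
If $m(2T)\le Cm(T)$, then $G$ is bounded, because $Q(T)\ge(1-2^{-p})m(T/2)^2T^p$. Conversely, if $G$ is bounded, then (15) gives $Q(2T)\le CQ(T)$. As $Q(T)$ is then of exact order $m(T)^2T^p$, it follows that $m(2T)\le Cm(T)$.

Up to a common constant factor, which we omit,
$$j^D(1/T)=T^{-p/2}E(T),\qquad j^I(1/T)=Q(T)^{-1/2}\int_0^Tm\,dE .$$

(a) The inequalities $1\le\bar G^*\le G^*$ hold because $\bar G$ is an average of $G$. The indirect $W_{1/T}$ is a fixed multiple of $G(T)\,m(T|t|)/m(T)$ on the unit ball and is zero outside it. These functions are uniformly bounded and radially monotone on the ball. By Helly's selection theorem the family is regular.

Clearly $j^I(1/T)\le G(T)j^D(1/T)$. Together with Lemma A.3(b), this gives $\limsup r(\Delta_k)\le G^*$ along high-frequency sequences.

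For the lower bound, the measure $1_{(1,\infty)}m\,dE$ gives mass at most $J^I\sqrt{Q(s)}$ to every interval $[0,s]$. The function $1_{[0,T]}/m$ is non-negative and non-increasing. Integrating it and using (15), we get
$$E(T)-E(1)\le J^I\int_0^T\frac{d\sqrt Q}{m}=J^I\,T^{p/2}\bar G(T).$$
Choose $T_k\ge1$ with $T_k^{-p/2}E_k(T_k)\sim D_k$. By (3), $T_k\to\infty$ and $E_k(1)=o(D_k)$. Hence $\liminf r(\Delta_k)\ge1/\bar G^*$. Lemma A.3(c) now gives $N_D/N_I=r(\Delta_k)+o(1)$, and so $\mathcal E\subset[1/\bar G^*,G^*]$.

For sharpness we use Lemma A.4 with $\rho_k(t)^2=m(T_k)/m(T_k|t|)$. By the doubling condition and Helly's theorem, every sequence $T_k\to\infty$ has a subsequence along which the $\rho_k$ satisfy the conditions of that lemma. Along this subsequence $G(T_ks)$ converges for almost every $s>0$, by dominated convergence. Fix $0<\epsilon<1$.

First let $G(T_k)\to G^*$ and $u_k(t)=1\{1\le|t|\le1+\epsilon\}$. Evaluating $j^I$ at $h=1/((1+\epsilon)T_k)$ and using (15) gives
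$$r\big(u_k(\cdot/T_k)\big)\ge\frac{m(T_k)T_k^{p/2}}{\sqrt{Q((1+\epsilon)T_k)}}\ge(1+\epsilon)^{-C}G(T_k).$$

Next let $\bar G(T_k)\to\bar G^*$ and $u_k(t)^2=G(T_k|t|)\,|t|^{-p/2}1\{\epsilon\le|t|\le1\}$. For a suitable multiple of $u_k(\cdot/T_k)$ we have $dE=G\,d(s^{p/2})$ on $[\epsilon T_k,T_k]$, and $dE=0$ elsewhere. By (15) this gives $J^I\le1$, while
$$J^D\ge\bar G(T_k)-\epsilon^{p/2}\sup G .$$
Letting $\epsilon\to0$ in both constructions and applying Lemmas A.4 and A.5 completes the proof of (a).

(b) Choose $T_k\to\infty$ with $G(T_k)\to\infty$. Let $u_k$ be the indicator of a shell $T_k-\epsilon_k\le|t|\le T_k$, where $0<\epsilon_k\le1$ is so small that $m\ge m(T_k)/2$ on the shell. For $\Delta=u_k$ and large $k$ we have $E(T_k/2)=0$ and $j^I(1/T_k)/J^D\ge G(T_k)/3$.

Real functions in $C_c^\infty$ with integral zero are dense in real $L_2$. For each $k$ we can therefore choose such a function $\phi_k$ with $\Phi_{\phi_k}$ arbitrarily close to $u_k/|\Phi_\psi|$ in $L_2$. Then $|\Phi_{\phi_k}\Phi_\psi|$ is at least as close to $u_k$. For fixed $k$, the quantities $E(T_k/2)$, $j^I(1/T_k)$ and $J^D$ are continuous on $L_2$. Since $f_0$ is positive and continuous, $f_k=f_0+\delta_k\phi_k$ is a density for small $\delta_k>0$. With close enough approximations and small enough $\delta_k$, we obtain a high-frequency sequence with $j_k^I(1/T_k)/J^D_k\to\infty$.

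Lemma A.1 holds for every weight, so $N_I(f_k)\le1+C/j_k^I(1/T_k)$. By Lemma A.3(c), $N_D(f_k)\sim\lambda^*/J_k^D\to\infty$. Hence $N_D/N_I\to\infty$. □

**Proof of Theorem 4.** Under the hypothesis, Lemma A.1 gives $Y_n(w_h)\le V/\sigma(\bar w_h)$, and the right side has second moment at most one. The level is therefore at most $|\mathcal H_n|/z_n^2\le\alpha$.

Consider either test along a high-frequency sequence, with sample sizes $n=n_k$. If $n_k$ is constant, then by Lemma A.2(a) and the union bound the upper limit of the power is at most $\alpha<\gamma$.

Suppose now that $n\to\infty$ and $nJ_k=O(\log n)$. Put $\mu_h=nj_k(h)/\sigma(\bar w_h)$. By Lemma A.1 and (8),
$$E\max_{h\in\mathcal H_n}\big(Y_n(w_h)-\mu_h\big)^2\le C\sum_{h\in\mathcal H_n}\big(1+h^{p/2}\log n\big)=O\big((\log n)^{3/2}\big).$$
So the test statistic equals $\max_{h\in\mathcal H_n}\mu_h+o_P(\log n)$. By Lemma A.3(a) and (b),
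$$\max_{h\in\mathcal H_n}\mu_h\le(1+o(1))\,nJ_k/\sigma_0. \tag{16}$$

We show that the two sides of (16) are asymptotically equal when $nJ_k\to\infty$. Choose $h_k$ with $j_k(h_k)\sim J_k$. As before, $h_k\to0$ and $n^2h_k^p\to\infty$. Hence for large $k$ the grid contains a point $h_ke^{-\epsilon_k}$ with $0\le\epsilon_k\le(\log n)^{-1/2}$. The measure $\nu_k$ gives mass at most $e^{p/2}D_k$ to each interval of length one. By (13),
$$j_k(h_k)-j_k(h_ke^{-\epsilon_k})\le CD_k\sum_{i\in\mathbb Z}\ \sup_{i\le x\le i+1}\big(P(x)-P(x-\epsilon_k)\big)_++o(D_k).$$
The sum tends to zero, because the profile $P$ decays exponentially and is continuous apart from at most one downward jump. This proves the asymptotic equality.

Since $z_n\sim\log n$, the power tends to zero if $\limsup nJ_k/\log n<\sigma_0$. It tends to one if $nJ_k/\log n$ has a finite limit larger than $\sigma_0$. Consequently
$$\tilde N(f_k)\sim\sigma_0J_k^{-1}\log(1/J_k).$$
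Both $J_k^I$ and $J_k^D$ are of exact order $D_k$, which tends to zero, so their logarithms are asymptotically equal. Thus $\tilde N_D/\tilde N_I=r(\Delta_k)+o(1)$, and Lemma A.3(c) completes the proof. □
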